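# Layerwise Convex Relaxation Limits the Expressivity of Multi-Output ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations certify a neural network by enclosing its outputs in a convex set. Single-neuron relaxations are imprecise on every ReLU network that encodes the maximum of two numbers. For multi-neuron relaxations, the known negative results concern particular networks, and re-encoding has been proposed as a remedy. We show that re-encoding cannot make the relaxed output set exact. If a continuous piecewise linear map cannot be computed with one hidden layer, then finitely many parallel copies of it defeat the optimal layerwise relaxation under every encoding, of any depth and width. On some line segment of inputs, a linear function of the outputs is constant while its certified range has positive length, so no finite approximation ratio is attainable. Consequently, the maps whose parallel copies can all be relaxed exactly are precisely those with one hidden layer. The same failure occurs for $2\times2$ max pooling of a $4\times4$ image and, with high probability, for wide random deep networks with at least five inputs and ten outputs. An explicit map with five inputs also rules out exactness on Euclidean balls of any fixed radius.

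## 1 Introduction

A certificate for a neural network proves that all inputs in a given set produce acceptable outputs. Deciding this exactly is hard in general (Katz et al., 2017), so most verifiers replace each layer by a convex over-approximation. One function can be computed by many networks, and imprecision on one of them need not be a lasting obstacle: training or rewriting might find a better one. A limitation of a relaxation is fundamental only if it affects every network that computes the desired function.

**Expressivity under convex relaxations.** Such limitations are known when neurons are relaxed one at a time (Mirman et al., 2022; Baader et al., 2024). Mao et al. (2024) proposed that relaxing the neurons of a layer jointly removes them. Their Theorem 2 asserts that taking convex hulls layer by layer returns the exact output set of a vector-valued ReLU network on every input polytope. This fails as stated, because a ReLU layer can map a polytope to a non-convex set. The revised paper (Mao et al., 2026) proves incompleteness and argues that exact coordinatewise bounds can be recovered by passing to an equivalent network. This suggests a repair of the original assertion:

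*Does every continuous piecewise linear map $f$ have a ReLU network whose layerwise relaxation equals $\operatorname{conv} f(X)$ for every input polytope $X$?*

A positive answer would let us prepare a network once and then certify any linear specification without loss. This is what one wants from a feature extractor whose linear heads are chosen later, or from a controller whose safety constraints vary.

**This work: a multi-neuron barrier that survives re-encoding.** The answer is no, even if exactness is weakened to any finite approximation ratio.

- We characterize the maps whose parallel copies all have exact encodings. They are the maps computable with one hidden layer (§4, with the main argument in §5).
- The obstruction does not require specially chosen weights or parallel copies. A random deep network with at least five inputs and ten outputs has it with probability exponentially close to one in the width (§6).
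- Max pooling over four disjoint windows has the obstruction as soon as the windows have three entries. A related map has no encoding that is exact on Euclidean balls of a prescribed radius (§7).

To our knowledge, these are the first impossibility results for the optimal layerwise relaxation that hold for all ReLU encodings of a function. They concern the joint output set. We do not claim impossibility for a scalar output, for a fixed finite list of specifications, or for axis-parallel boxes (§8).

## 2 Related Work

**Neural Network Certification.** Salman et al. (2019) identified the precision barrier of single-neuron relaxations. Anderson et al. (2020) and Tjandraatmadja et al. (2020) relax a neuron together with all its inputs. Singh et al. (2019) and Müller et al. (2022) relax groups of neurons. Our results apply to all these relaxations when they are used layer by layer, without branching.

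**Convex Relaxation Theories.** Baader et al. (2020) show that interval bounds can be made accurate up to any additive error, and Mirman et al. (2022) show that they cannot always be made exact. The closest negative result is that of Baader et al. (2024): no encoding of $\max(x_1,x_2)$ is bounded exactly on all boxes by the Triangle relaxation. We share their first step of zooming in on a point where the function has a kink. Their example has one hidden layer, so it presents no difficulty for multi-neuron relaxations. Mao et al. (2026) construct particular networks on which multi-neuron relaxations have arbitrarily large error. In our results, the network may be chosen after the function.

**Depth of ReLU Networks.** Mukherjee & Basu (2017) show that $\max(0,x_1,x_2)$ needs two hidden layers. DeVore et al. (2021) characterize one-hidden-layer functions by their gradient jumps, and Lemma 5 is a local form of their criterion. Brunck et al. (2026) and, concurrently, Zimmermann (2026) prove that two hidden layers suffice for every continuous piecewise linear function.

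## 3 Background

We write $\rho(t)=\max(t,0)$, applied coordinatewise, and $\mathbb R_+=[0,\infty)$. A continuous piecewise linear (CPWL) map has finitely many polyhedral pieces. Its domain $\mathcal D\subseteq\mathbb R^d$ is a convex set with non-empty interior, such as $[0,1]^d$ or $\mathbb R^d$.

**Networks.** A *layer* is a map
$$F(v)=Av+\alpha+B\rho(Cv+\beta).$$
A *network* of depth $L\ge0$ is a composition $\Phi=W\circ F_L\circ\cdots\circ F_1$ with $W$ affine. The term $Av$ lets a layer carry all earlier values forward, so arbitrary skip connections are covered. So is every univariate CPWL activation. Affine maps composed with a network are absorbed into its layers or into $W$.

A network *encodes* $f$ if it equals $f$ on $\mathcal D$. We call $f$ *shallow* if a single layer encodes it. Since $t=\rho(t)-\rho(-t)$, this means that $f$ has an ordinary ReLU network with one hidden layer. A network is *homogeneous* if all its biases are zero.

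**Layerwise Relaxations.** For a convex set $X$, define
$$X_0=X,\qquad X_j=\operatorname{conv}F_j(X_{j-1}),\qquad \mathbb M(\Phi,X)=W(X_L).$$
For feedforward networks this is $\mathbb M^o_\infty$ in Mao et al. (2024), and the output set of $\mathcal P_1$ in Mao et al. (2026).

A general layerwise relaxation replaces $F_j$ by a convex set containing its graph over all inputs allowed by the earlier constraints. By induction, the values it allows after layer $j$ form a convex set containing $X_j$. Its output set therefore contains $\mathbb M(\Phi,X)$; compare Mao et al. (2026, §3). It suffices to prove our negative results for $\mathbb M$.

**Localization.** For a CPWL map $f$ and an interior point $x$, let
$$\mathrm d_xf(u)=\lim_{\varepsilon\downarrow0}\frac{f(x+\varepsilon u)-f(x)}{\varepsilon}.$$
Then $f(x+u)=f(x)+\mathrm d_xf(u)$ for small $u$. For a network $\Phi$, we regard $\mathrm d_x\Phi$ as a homogeneous network of the same depth. It is obtained by deleting the biases and replacing each ReLU by the identity, by zero, or by itself, according as its pre-activation at $x$ is positive, negative, or zero. In particular, it depends only on these signs.

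**Lemma 1.** *Let $\Phi$ be a network and $X$ a convex set.*

*(a) $\mathbb M(\Phi,X)$ is monotone in $X$ and is the union of the sets $\mathbb M(\Phi,U)$ over polytopes $U\subseteq X$. Moreover, $\mathbb M(\Phi,\overline X)\subseteq\overline{\mathbb M(\Phi,X)}$.*

*(b) For linear $S,T$, we have $\mathbb M(T\circ\Phi\circ S,X)=T\,\mathbb M(\Phi,SX)$. If $\Phi$ is homogeneous, then $\mathbb M(\Phi,\mathbb R_+X)=\mathbb R_+\mathbb M(\Phi,X)$.*

*(c) If $X$ is bounded, then $\mathbb M(\Phi,x+\varepsilon X)=\Phi(x)+\varepsilon\,\mathbb M(\mathrm d_x\Phi,X)$ for all small $\varepsilon>0$.*

*Proof.* It suffices to check each claim for one layer $F$ and iterate. Part (a) holds because convex combinations are finite and $F$ is continuous. Part (b) holds because convex hulls commute with linear maps and with $Y\mapsto\mathbb R_+Y$. Part (c) follows from $F(x+u)=F(x)+\mathrm d_xF(u)$ for small $u$. □

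**Definition 2 (Exact Networks and Obstructed Maps).** A network $\Phi$ is *exact* if $\mathbb M(\Phi,X)=\operatorname{conv}\Phi(X)$ for every polytope $X\subseteq\mathcal D$. A CPWL map $f$ is *obstructed* if, for every network $\Phi$ encoding it, there are a segment $X\subset\operatorname{int}\mathcal D$ and a linear functional $r$ such that $r$ is constant on $f(X)$ but not on $\mathbb M(\Phi,X)$.

An obstructed map has no exact encoding. It also has no encoding with a finite approximation ratio, even on full-dimensional polytopes. To see this, thicken the segment by $\delta$. The true range of $r$ has length $O(\delta)$, while the length of the certified range stays bounded away from zero by monotonicity.

**Numerical Illustration.** Let $(y_0,y_1)=(\max(0,a,b),\rho(z))$. Compute $u=b+\rho(a-b)$ in the first layer and $y_0=\rho(u)$ in the second.

Suppose $\rho(z)$ is computed in the first layer. On the segment $(a,b,z)=(t,-1,t)$, $|t|\le1$, we have $y_0=y_1$. The first layer returns $(u,y_1)=(t,\rho(t))$. Averaging its two endpoints leads to the relaxed output $(0,\frac12)$.

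Suppose instead that $\rho(z)$ is computed in the second layer. On the segment $(1+t,1,t)$, $|t|\le1$, we have $y_0-y_1=1$. The first layer returns $(u,z)=(1+\rho(t),t)$. Averaging its endpoints leads to the relaxed output $(\frac32,0)$.

In both cases an identity is lost because two kinks that should cancel are computed in different layers. We will see that with three ReLU outputs in place of one, every encoding loses some identity.

## 4 Limited Expressivity under Multi-Neuron Relaxations

We now state the main result. For $f:\mathcal D\to\mathbb R^m$, define its $n$ parallel copies on $\mathcal D^n$ by
$$f^{\oplus n}(x_1,\dots,x_n)=(f(x_1),\dots,f(x_n)).$$
Pooling layers and networks applied separately to each token have this form.

**Theorem 3.** *Let $f:\mathcal D\to\mathbb R^m$ be CPWL.*

*(i) If $f$ is shallow, then $f^{\oplus n}$ has an exact encoding for every $n$.*

*(ii) If $f$ is not shallow, then $f^{\oplus n}$ is obstructed for all sufficiently large $n$.*

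The proof finds the following pattern inside the copies of $f$.

**Definition 4 (Split Functions and Split Maps).** Let $k\ge1$, let $t_1,\dots,t_k$ be distinct reals, and put $\ell_i(\eta)=\eta_1-t_i\eta_2$ for $\eta\in\mathbb R^2$. Let $c^+,c^-\in\mathbb R^k$ satisfy
$$c_i^+\ne c_i^-\ \text{ for all } i,\qquad \sum_i c_i^+\ell_i=\sum_i c_i^-\ell_i.$$
The associated *split function* is
$$h(\eta)=\begin{cases}\sum_i c_i^+\rho(\ell_i(\eta)),&\eta_2\ge0,\\[2pt] \sum_i c_i^-\rho(\ell_i(\eta)),&\eta_2\le0.\end{cases}$$
Let $V=\mathbb R^2\times\mathbb R^k$. For $\kappa\in(0,\infty)^k$, define the linear embedding
$$E_\kappa\eta=(\eta,\kappa_1\ell_1(\eta),\dots,\kappa_k\ell_k(\eta))\in V.$$
A map $V\to\mathbb R^{1+k}$ is a *split map* if it agrees with $(\eta,z)\mapsto(h(\eta),\rho(z))$ on the plane $E_\kappa\mathbb R^2$ for every $\kappa$ in some non-empty open set $K\subseteq(0,\infty)^k$.

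Theorem 6 in §5 shows that a map is obstructed whenever linear changes of inputs and outputs turn one of its localizations into a split map.

*Proof of Theorem 3.* If $f$ is shallow, then $f^{\oplus n}$ is a single layer, which is exact by the definition of $\mathbb M$.

Suppose $f$ is not shallow. By Lemma 5 below, $u\mapsto\mathrm d_xf(u)-\mathrm d_xf(-u)$ is nonlinear for some interior point $x$. This map is odd and positively homogeneous, so one of its coordinates fails to be additive on some pair of vectors. Restrict the corresponding coordinate of $\mathrm d_xf$ to their span. We obtain a positively homogeneous CPWL function $h_0:\mathbb R^2\to\mathbb R$ with nonlinear odd part. Choose coordinates so that $h_0$ is linear near each of $(1,0)$ and $(-1,0)$.

The univariate function $h_0(\cdot,-1)$ is an affine function plus a linear combination of shifted ReLUs. Hence $h_0$ agrees on $\{\eta_2\le0\}$ with a function $s$ that is a linear form plus a linear combination of terms $\rho(\eta_1-t\eta_2)$.

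Put $h=h_0-s$. The odd part of $s$ is linear, so $h\ne0$. Moreover, $h$ vanishes on the lower half-plane and is linear near $(\pm1,0)$, so it vanishes near these two points. Thus $h(\cdot,1)$ is nonzero and compactly supported, and
$$h(t,1)=\sum_{i=1}^k c_i\rho(t-t_i),\qquad c_i\ne0,\qquad \sum_i c_i(t-t_i)\equiv0,$$
with distinct $t_i$. So $h$ is a split function with $c^+=c$ and $c^-=0$.

Call a function on $V$ a *probe* if it equals $r\circ\mathrm d_{x'}f\circ S$ for some interior point $x'$, linear map $S$ and linear functional $r$. There are three kinds of probes that we need.

- The function $(\eta,z)\mapsto h_0(\eta)$ is a probe by construction.
- Every linear form $\lambda$ is a probe, since $f$ has a nonzero Jacobian on some open piece.
- For every linear form $\lambda$, some function $\gamma\lambda+\rho(\lambda)$ is a probe, since $f$ has a kink along some line.

Every coordinate of $(h(\eta),\rho(z))$ is therefore a linear combination of finitely many probes. Once $n$ is at least their total number, assign each probe its own copy of $f$. The localization of $f^{\oplus n}$ at $(x_1,\dots,x_n)$ is $\mathrm d_{x_1}f\oplus\cdots\oplus\mathrm d_{x_n}f$. Hence $(h(\eta),\rho(z))$ is a localization of $f^{\oplus n}$ composed with linear maps, and Theorem 6 applies. □

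**Lemma 5.** *If $u\mapsto\mathrm d_xf(u)-\mathrm d_xf(-u)$ is linear for every $x\in\operatorname{int}\mathcal D$, then $f$ is shallow.*

*Proof.* Choose finitely many distinct hyperplanes $\{\lambda_j=0\}$, each meeting $\operatorname{int}\mathcal D$, such that $f$ is affine on every cell of their arrangement. Fix $j$. Call a point of $\{\lambda_j=0\}\cap\operatorname{int}\mathcal D$ *simple* if it lies on no other hyperplane. Near a simple point $x$, the map $f$ is an affine map plus $J(x)|\lambda_j|$, for a unique and locally constant vector $J(x)$.

Let $x$ be any point of $\{\lambda_j=0\}\cap\operatorname{int}\mathcal D$, and let $x\pm u$ be nearby simple points. Near $v=u$, the linear map $v\mapsto f(x+v)-f(x-v)$ equals an affine map plus
$$\bigl(J(x+u)-J(x-u)\bigr)\,|\lambda_j(x+v)|.$$
Therefore $J(x+u)=J(x-u)$. A segment between two simple points contains only finitely many non-simple points, so $J$ is a constant $J_j$.

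Now $f-\sum_jJ_j|\lambda_j|$ has the same affine formula on any two cells adjacent across a facet in $\operatorname{int}\mathcal D$. Since $\mathcal D$ is convex, it is affine on $\mathcal D$. □

## 5 A Local Obstruction at Every Depth

This section proves the criterion behind all our results.

**Theorem 6 (Local Obstruction).** *Let $f$ be CPWL and $x\in\operatorname{int}\mathcal D$. If $T\circ\mathrm d_xf\circ S$ is a split map for some linear maps $S,T$, then $f$ is obstructed.*

Fix the data of Definition 4. We first describe the identities that the relaxation cannot all preserve. Let
$$Q=\{\xi\in\mathbb R^2:\ell_i(\xi)>0\text{ for all }i\},\qquad H_\xi^\pm=\{\eta\in\mathbb R^2:\pm\det(\xi,\eta)\ge0\}.$$
The open convex cone $Q$ contains $e_1=(1,0)$, and the two formulas for $h$ agree on $Q\cup(-Q)$. Consequently,
$$h=\sum_i c_i^\pm\rho(\ell_i)\quad\text{on }H_\xi^\pm,\qquad\text{for every }\xi\in Q.\tag{1}$$
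Indeed, if $\eta\in H^+_\xi$ and $\eta_2<0$, then $\det(\xi',\eta)=0$ for some $\xi'\in[e_1,\xi]\subset Q$, so $\eta\in Q\cup(-Q)$. The other sign is symmetric.

The map $(\eta,\kappa)\mapsto E_\kappa\eta$, restricted to pairs with all $\ell_i(\eta)\ne0$, is a homeomorphism onto an open subset of $V$. In particular, each $w\in Q\times(0,\infty)^k$ has a unique representation $w=E_\kappa\xi$. Put
$$P^\pm(w)=E_\kappa H^\pm_\xi,\qquad r_\kappa^\pm(y_0,\dots,y_k)=y_0-\sum_{i=1}^k\frac{c_i^\pm}{\kappa_i}\,y_i.$$
The sets $P^\pm(w)$ are two half-planes with common boundary $\mathbb Rw$. By (1), for $\kappa\in K$, the functional $r_\kappa^\pm$ vanishes on the image of $P^\pm(w)$ under the split map.

**Definition 7 (Sharp Networks).** Let $\Omega\subseteq Q\times(0,\infty)^k$ be non-empty and open. A homogeneous network $N:V\to\mathbb R^{1+k}$ is *sharp on $\Omega$* if, for every $w=E_\kappa\xi\in\Omega$,
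$$r_\kappa^+=0\ \text{ on }\mathbb M(N,P^+(w)),\qquad r_\kappa^-=0\ \text{ on }\mathbb M(N,P^-(w)).$$

**Proposition 8.** *If $N$ is sharp on $\Omega$, then $N(w)+N(-w)=0$ for some $w\in\Omega$.*

*Proof of Theorem 6.* Suppose $f$ is not obstructed. Then it has an encoding $\Phi$ such that, for every segment $X\subset\operatorname{int}\mathcal D$, each functional constant on $f(X)$ is constant on $\mathbb M(\Phi,X)$. The homogeneous network $N=T\circ\mathrm d_x\Phi\circ S$ computes the split map. Let $\Omega=\{E_\kappa\xi:\kappa\in K,\ \xi\in Q\}$, and fix $w=E_\kappa\xi\in\Omega$ and a sign.

Let $U\subset P^\pm(w)$ be a segment. Then $r_\kappa^\pm\circ T\circ f$ is constant on $x+\varepsilon SU$ for small $\varepsilon$. By the choice of $\Phi$ and Lemma 1(b,c), the functional $r_\kappa^\pm$ is constant on $\mathbb M(N,U)$. This set contains $N(U)$, so the constant is zero.

Take $p\in P^\pm(w)\setminus\mathbb Rw$. The half-plane $P^\pm(w)$ is the closure of $\mathbb R_+(p+\mathbb Rw)$. By Lemma 1(a,b), the vanishing of $r_\kappa^\pm$ passes from segments to the line $p+\mathbb Rw$, then to the cone over this line, and then to its closure. So $N$ is sharp on $\Omega$.

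However, for $i\ge1$, coordinate $i$ of $N(w)+N(-w)$ equals $\kappa_i\ell_i(\xi)>0$ for every $w\in\Omega$. This contradicts Proposition 8. □

We prove Proposition 8 by removing one layer at a time. Write $N=G\circ F$, where $F(v)=Av+B\rho(Cv)$ is the first layer, and let $\Lambda=2A+BC$. Then
$$F(p)-F(-p)=\Lambda p\qquad\text{for all }p.\tag{2}$$
Call $w$ *regular* if no nonzero row of $C$ vanishes at $w$. For regular $w$, $a,b>0$ and small $p$, each neuron with a nonzero row is active at exactly one of $aw+p$ and $-bw+p$. Hence
$$F(aw+p)+F(-bw+p)=F(aw)+F(-bw)+\Lambda p.\tag{3}$$

Equation (3) says that the relaxation contains a family of states on which the first layer acts affinely. The next lemma says that the rest of a sharp network must treat a mixture of $F(w)$ and $F(-w)$ as if it came from the averaged input.

**Lemma 9.** *Let $N=G\circ F$ be sharp on $\Omega$. There is a non-empty open set $\Omega_1\subseteq\Omega$ of regular points such that*
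$$G\bigl(aF(w)+bF(-w)\bigr)=N\bigl((a-b)w\bigr)\qquad\text{for all }w\in\Omega_1,\ a,b>0.$$

*Proof of Proposition 8.* We use induction on the depth. A homogeneous network of depth zero is linear, so the claim holds.

Let $N=G\circ F$ have positive depth, and take $\Omega_1$ from Lemma 9. Put $\tau(w)=F(w)+F(-w)$. By the lemma, $G(\tau(w))=0$ on $\Omega_1$.

Each pre-activation of $G$ at $\tau(w)$ is a continuous function of $w$. On any non-empty open set, such a function either vanishes identically or has a fixed strict sign on a smaller non-empty open set. Treating the neurons in turn, we find a non-empty open set $\Omega_2\subseteq\Omega_1$ on which all these signs are constant. The network $G'=\mathrm d_{\tau(w)}G$ is therefore the same for all $w\in\Omega_2$. Define
$$N'=G'\circ\tfrac12\Lambda.$$
This homogeneous network has one layer fewer than $N$.

Let $w\in\Omega_2$, let $P$ be either of $P^\pm(w)$, and let $U\subset P$ be a polytope. For $u\in U$, both $w+\frac\varepsilon2u$ and $-w+\frac\varepsilon2u$ lie in $P$. Since $\operatorname{conv}F(P)$ is a convex cone, (3) gives
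$$\tau(w)+\tfrac\varepsilon2\Lambda U\subseteq\operatorname{conv}F(P)$$
for small $\varepsilon>0$. By Lemma 1,
$$\varepsilon\,\mathbb M(N',U)=\mathbb M\bigl(G,\tau(w)+\tfrac\varepsilon2\Lambda U\bigr)\subseteq\mathbb M\bigl(G,\operatorname{conv}F(P)\bigr)=\mathbb M(N,P).$$
Thus $N'$ is sharp on $\Omega_2$.

Finally, (2) and Lemma 9 give, for small $\varepsilon>0$,
$$\varepsilon N'(\pm w)=G\Bigl(\bigl(1\pm\tfrac\varepsilon2\bigr)F(w)+\bigl(1\mp\tfrac\varepsilon2\bigr)F(-w)\Bigr)=\varepsilon N(\pm w).$$
The induction hypothesis for $N'$ now proves the claim for $N$. □

It remains to prove Lemma 9. We exhibit a hidden state that can be produced by perturbing into either of the two half-planes. The response of $G$ to that perturbation must then satisfy both identities.

*Proof of Lemma 9.* Define
$$\Gamma(u,v,p)=G\bigl(F(u)+F(v)+F(p)\bigr).$$
If $u,v,p$ lie in a convex cone $P$, then $F(u)+F(v)+F(p)\in\operatorname{conv}F(P)$, and so
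$$\Gamma(u,v,p)\in\mathbb M(N,P).\tag{4}$$

*Step 1: a generic base point.* The map $\Gamma$ is positively homogeneous and CPWL. It is therefore linear on each closed cell of some finite arrangement of hyperplanes
$$\mu_j(u)+\nu_j(v)+\pi_j(p)=0,$$
where $\mu_j,\nu_j,\pi_j$ are linear forms on $V$. Let $I$ be the set of indices with $(\mu_j,\nu_j)\ne(0,0)$. Let $\Omega_1$ consist of the regular $w\in\Omega$ such that $(\mu_j(w),\nu_j(w))\ne(0,0)$ for all $j\in I$. This removes finitely many proper subspaces from $\Omega$, so $\Omega_1$ is non-empty and open.

Fix $w=E_{\kappa^0}\xi\in\Omega_1$. Except for finitely many ratios $b/a$, a pair $a,b>0$ satisfies $a\mu_j(w)-b\nu_j(w)\ne0$ for all $j\in I$. Fix such a pair.

Near $(aw,-bw,0)$, the only hyperplanes present depend on $p$ alone. The linear pieces of $\Gamma$ there agree on $\{p=0\}$, so they depend on $(u,v)$ in the same way. In a neighborhood of this point we can thus write
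$$\Gamma(u,v,p)=Ru+R'v+\Delta(p),\tag{5}$$
where $R,R'$ are linear and $\Delta=(\Delta_0,\dots,\Delta_k)$ is positively homogeneous and CPWL on $V$.

*Step 2: each half-plane gives one identity.* Let $(\xi',\kappa,a',b')$ be close to $(\xi,\kappa^0,a,b)$, and put $w'=E_\kappa\xi'\in\Omega$. Both $a'w'$ and $-b'w'$ lie in $P^+(w')\cap P^-(w')$. Sharpness, (4) and (5) give
$$r_\kappa^\pm\bigl(a'RE_\kappa\xi'-b'R'E_\kappa\xi'\bigr)=0.$$
Vary $a'$, $b'$ and $\xi'$ with $\kappa$ fixed. By linearity,
$$r_\kappa^\pm\circ R\circ E_\kappa=0,\qquad r_\kappa^\pm\circ R'\circ E_\kappa=0\tag{6}$$
for both signs and all $\kappa$ in a small open ball $K_0$ around $\kappa^0$.

Next apply (4) and (5) at $(aE_\kappa\xi,-bE_\kappa\xi,p)$ with small $p\in E_\kappa H_\xi^\pm$. Using (6) and homogeneity, we get
$$r_\kappa^\pm(\Delta(p))=0\qquad\text{for all }\kappa\in K_0,\ p\in E_\kappa H_\xi^\pm.\tag{7}$$

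*Step 3: both identities hold on the same half-plane.* By (2) and (3), for small $p$,
$$F(aw)+F(-bw)+F(p)=F(aw+p)+F(-bw+p)+F(-p).$$
Apply $G$ and use (5). This gives $\Delta(p)=(R+R')p+\Delta(-p)$, first for small $p$ and then for all $p$ by homogeneity.

If $p\in E_\kappa H_\xi^+$, then $-p\in E_\kappa H_\xi^-$. Hence (6) and (7) give $r_\kappa^-(\Delta(p))=0$, in addition to $r_\kappa^+(\Delta(p))=0$. Subtracting,
$$\sum_{i=1}^k\frac{c_i^+-c_i^-}{\kappa_i}\,\Delta_i(E_\kappa\eta)=0\qquad\text{for all }\eta\in H_\xi^+,\ \kappa\in K_0.\tag{8}$$

*Step 4: conclusion.* Both $\xi$ and $-\xi$ belong to $H_\xi^+$. Lemma 10 below therefore gives $\Delta_i(w)+\Delta_i(-w)=0$ for $i\ge1$. By (7), the same holds for $i=0$.

Let $\psi(s,t)=G(sF(w)+tF(-w))$ for $s,t\ge0$. By (5), $\psi$ is linear near $(a,b)$. For small $\varepsilon>0$,
$$\psi(a+\varepsilon,b)=\Gamma(aw,-bw,\varepsilon w),\qquad\psi(a,b+\varepsilon)=\Gamma(aw,-bw,-\varepsilon w).$$
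So the partial derivatives of $\psi$ at $(a,b)$ are $\Delta(w)$ and $\Delta(-w)$, and its derivative in direction $(1,1)$ is zero.

This holds at every positive pair outside finitely many ratios. Now take any $a,b>0$ with $a\ne b$. The half-line $\{(a+t,b+t):t\ge-\min(a,b)\}$ meets each exceptional ratio at most once. The continuous function $\psi$ is therefore constant on this half-line, and its value at the endpoint is $N((a-b)w)$. The case $a=b$ follows by continuity. □

The last ingredient uses the fact that a network has finitely many linear pieces, while $\kappa$ varies in an open set.

**Lemma 10.** *Let $\xi\in Q$, let $K_0\subset(0,\infty)^k$ be an open ball, and let $\Delta_1,\dots,\Delta_k$ be positively homogeneous CPWL functions on $V$ satisfying (8). Then there are constants $\gamma_i$ such that*
$$\Delta_i(E_\kappa\eta)=\gamma_i\kappa_i\ell_i(\eta)\qquad\text{for all }\eta\in H_\xi^+,\ \kappa\in K_0.$$

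*Proof.* The points $(\eta,z)=E_\kappa\eta$ with $\kappa\in K_0$, $\eta\in\operatorname{int}H_\xi^+$ and all $\ell_j(\eta)\ne0$ form an open subset $O$ of $V$. On $O$ we have $1/\kappa_i=\ell_i(\eta)/z_i$, so (8) becomes
$$\sum_i(c_i^+-c_i^-)\,\ell_i(\eta)\,\Delta_i(\eta,z)\prod_{j\ne i}z_j=0.$$
On any open subset of $O$ where all $\Delta_i$ are linear, this is a polynomial identity for the corresponding linear forms. It then holds for those forms on all of $V$. Setting $z_i=0$ leaves only the $i$-th term, so the linear form representing $\Delta_i$ vanishes on $\{z_i=0\}$. It is thus a multiple of $z_i$.

There are finitely many linear pieces. Hence the continuous function
$$(\eta,\kappa)\longmapsto\frac{\Delta_i(E_\kappa\eta)}{\kappa_i\ell_i(\eta)}$$
takes finitely many values on a dense subset of $\{(\eta,\kappa)\in H_\xi^+\times K_0:\ell_i(\eta)\ne0\}$, and so on the whole set. This set consists of two convex parts, where $\ell_i>0$ and where $\ell_i<0$. The function is constant on each, with values $\gamma_i^+$ and $\gamma_i^-$. By continuity,
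$$\Delta_i(E_\kappa\eta)=\kappa_i\Bigl(\gamma_i^-\ell_i(\eta)+(\gamma_i^+-\gamma_i^-)\rho(\ell_i(\eta))\Bigr)\qquad\text{on }H_\xi^+\times K_0.$$

Substituting into (8) shows that
$$\sum_i(c_i^+-c_i^-)(\gamma_i^+-\gamma_i^-)\rho(\ell_i)$$
is linear on $H_\xi^+$. The lines $\{\ell_i=0\}$ are distinct, and each meets the interior of $H_\xi^+$ because $\ell_i(\xi)\ne0$. Their kinks cannot cancel. Since $c_i^+\ne c_i^-$, we conclude that $\gamma_i^+=\gamma_i^-$ for every $i$. □

## 6 The Obstruction in Generic Networks

Theorem 3 uses parallel copies to supply the outputs $\rho(z_i)$. In an ordinary network, other neurons can supply them. In this section we consider fully connected ReLU networks with $d\ge5$ inputs, $m\ge10$ outputs and $L\ge2$ hidden layers.

**Definition 11 (Junction).** An input $x$ is a *junction* if exactly four neurons of the first hidden layer and one of the second have zero pre-activation at $x$, no other neuron does, and every hidden layer has at least ten neurons with positive pre-activation.

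**Theorem 12.** *(i) Fix an architecture as above. Outside a Lebesgue-null set of parameters, every network with a junction in $\operatorname{int}\mathcal D$ computes an obstructed map.*

*(ii) Let $\mathcal D=\mathbb R^d$ and let all hidden layers have width $n$. Suppose the weights and biases are independent, with densities symmetric about zero. Then the network computes an obstructed map with probability at least $1-O\bigl((n+L)n^92^{-n}\bigr)$.*

*Proof of (i).* Fix the sign pattern of a junction $x$. There are finitely many such patterns. Restricted to the first five input coordinates $u\in\mathbb R^5$, the localization has the form
$$\mathrm d_xf(u)=M\bigl(u,\rho(v_1),\dots,\rho(v_4),\rho(\zeta)\bigr),\qquad\zeta=t-\sum_{i=1}^4b_i|v_i|.$$
Here $v_1,\dots,v_4,t$ are linear forms in $u$, and $M\in\mathbb R^{m\times10}$. All coefficients are polynomials in the weights, determined by the sign pattern.

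We claim that $b_4\det(v_1,\dots,v_4,t)\det(M^\top M)$ is not the zero polynomial. Evaluate it at the following weights, which need not realize the sign pattern.

- The four distinguished first-layer neurons read $u_1,\dots,u_4$, and five active first-layer neurons read $u_1,\dots,u_5$.
- The distinguished second-layer neuron reads $u_5+u_4-2\rho(u_4)$, and nine active second-layer neurons copy the nine first-layer values.
- Active neurons of the later layers forward these ten values to ten outputs. All other weights are zero.

Each of the three factors then equals one, which proves the claim.

Outside a null set, we can therefore use $(v,t)$ as input coordinates and recover $(v,t,\rho(v),\rho(\zeta))$ linearly from the output. Since $\rho(-\zeta)=\rho(\zeta)-\zeta$ is also a linear combination of these ten functions, we may replace $(t,b)$ by $(-t,-b)$. So assume $b_4>0$.

Take
$$\ell_1=\eta_1+\eta_2,\qquad\ell_2=\eta_1,\qquad\ell_3=\eta_1-\eta_2.\tag{9}$$
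With $c^+=(1,-2,1)$ and $c^-=0$, the split function is
$$h=\rho(\eta_2-|\eta_1|)=\rho\bigl(\min(\ell_1,-\ell_3)\bigr).$$
Make the linear substitution
$$v_i=z_i\quad(i\le3),\qquad v_4=\frac{\eta_1-b_2z_2}{b_4},\qquad t=\eta_2+b_1z_1-b_3z_3.$$
Let $K$ be the set of $\kappa\in(0,\infty)^3$ with $2\sum_{i\le3}|b_i|\kappa_i<1$. At $E_\kappa\eta$ with $\kappa\in K$, we have $b_2|v_2|+b_4|v_4|=|\eta_1|$, and hence
$$\zeta=\min(\ell_1,-\ell_3)-2b_1\kappa_1\rho(-\ell_1)-2b_3\kappa_3\rho(\ell_3).$$
If the minimum is nonnegative, the last two terms vanish. If it is negative, their total absolute value is smaller than its absolute value, so $\zeta<0$. In both cases $\rho(\zeta)=h(\eta)$. Thus $(\rho(\zeta),\rho(v_1),\rho(v_2),\rho(v_3))$ is a split map, and Theorem 6 applies. □

*Proof of (ii).* By (i), it suffices to find a junction. Put
$$\theta=\Pr\bigl[\mathrm{Bin}(n-4,\tfrac12)\le9\bigr]=O(n^92^{-n}).$$
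Negating all incoming weights and the bias of a neuron preserves their distribution and the zero set of its pre-activation. We use this symmetry in each layer.

Within the span of the first five input coordinates, the first four pre-activations almost surely vanish together on a line. The other first-layer pre-activations have nonzero slopes along it, and their zeros cut it into $n-3$ open intervals. On each interval, their signs are independent fair coins. With probability at least $1-n\theta$, every interval has at least ten active neurons. Condition on such a first layer.

The neurons active on the two unbounded intervals form disjoint non-empty sets. For each second-layer pre-activation, the slopes at the two ends of the line are therefore independent, symmetric and almost surely nonzero. With probability $\frac12$ they have the same sign, which forces a zero. So some second-layer pre-activation has a zero on the line with probability at least $1-2^{-n}$.

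The biases have densities. Almost surely, these zeros are finite in number, each belongs to only one second-layer neuron, and each lies inside one of the open intervals. Let $x$ be the first of them along the line.

The choice of $x$ is unaffected by sign changes in the second layer and is independent of later layers. Hence the signs at $x$ of the other $n-1$ second-layer neurons are independent fair coins. The same holds in every later layer, conditionally on the earlier ones, and almost surely none of these pre-activations is zero. Thus $x$ is a junction, except with total probability at most $n\theta+2^{-n}+(L-1)\theta$. □

## 7 Case Study: Max Pooling

Mao et al. (2024) illustrate the power of multi-neuron relaxations by bounding one maximum exactly. We now consider four maxima side by side. With the forms (9), the function
$$h(\eta)=\max\bigl(0,\ell_1(\eta),2\ell_2(\eta)\bigr)\tag{10}$$
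equals $\rho(\ell_1)+\rho(\ell_3)$ for $\eta_2\ge0$ and $2\rho(\ell_2)$ for $\eta_2\le0$. It is a split function with $c^+=(1,0,1)$ and $c^-=(0,2,0)$.

**Corollary 13.** *On the unit cube, max pooling over at least four disjoint windows, each with at least three entries, is obstructed. In particular, this holds for $2\times2$ max pooling with stride two on a $4\times4$ image.*

*Proof.* Choose an interior input at which exactly three entries attain the maximum in the first window, and exactly two do so in each of the next three windows. Perturb the three tied entries by $(0,\ell_1(\eta),2\ell_2(\eta))$, and the $i$-th tied pair by $(0,z_i)$. The first four outputs of the localization are $(h(\eta),\rho(z))$. Theorem 6 applies. □

The window size is optimal: pooling over windows with two entries is shallow, and so has an exact encoding.

The obstruction also prevents exactness on the usual Euclidean neighborhoods. With $h$ from (10), define $f:\mathbb R^5\to\mathbb R^7$ by
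$$f(\eta,z)=(y_0,y,y'),\qquad y_0=h(\eta),\quad y_i=\rho(z_i),\quad y_i'=\rho(\ell_i(\eta))\quad(i=1,2,3).$$

**Theorem 14.** *Fix $1<q<\infty$ and $\delta>0$. For every network $\Phi$ encoding this map on $\mathbb R^5$, there is a closed $\|\cdot\|_q$-ball $X$ of radius $\delta$ such that $\mathbb M(\Phi,X)\ne\operatorname{conv}f(X)$.*

*Proof.* Suppose equality holds for all such balls, and let $\Psi=\mathrm d_0\Phi$.

Let $H$ be a closed half-space with $0$ on its boundary. Choose a ball $X\subset H$ of radius $\delta$ with $0\in\partial X$. Since the norm is smooth, the closure of $\mathbb R_+X$ is $H$. For small $\varepsilon>0$ we have $\varepsilon X\subseteq X$. As $\Phi(0)=0$, Lemma 1 gives
$$\varepsilon\,\mathbb M(\Psi,X)=\mathbb M(\Phi,\varepsilon X)\subseteq\mathbb M(\Phi,X)=\operatorname{conv}f(X).$$
By Lemma 1(a,b), every linear functional that is nonpositive on $f(H)$ is therefore nonpositive on $\mathbb M(\Psi,H)$.

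Fix $w=E_\kappa\xi\in Q\times(0,\infty)^3$. The outputs of $f$ satisfy

- $y_i\le\kappa_iy_i'$ on the half-space $z_i\le\kappa_i\ell_i(\eta)$;
- $y_i\ge\kappa_iy_i'$ on the half-space $z_i\ge\kappa_i\ell_i(\eta)$;
- $y_0=\sum_ic_i^\pm y_i'$ on the half-space $H_\xi^\pm\times\mathbb R^3$, by (1).

All these half-spaces contain $P^\pm(w)$, so all these relations hold on $\mathbb M(\Psi,P^\pm(w))$. Eliminating $y'$ gives $r_\kappa^\pm(y_0,y)=0$ there.

Hence the network $N$ formed by the first four outputs of $\Psi$ is sharp on $Q\times(0,\infty)^3$. It computes $(h(\eta),\rho(z))$, so $N(w)+N(-w)\ne0$ throughout this set. This contradicts Proposition 8. □

## 8 Discussion

**Absolute and Relative Error.** The unbounded ratio cannot be strengthened to an additive error that is independent of the encoding. On a compact domain, choose a single layer $s$ with $\|f-s\|_\infty\le\varepsilon$, which exists by universal approximation (Leshno et al., 1993). Compute $s$ in the first layer and carry it forward. Compute $e=f-s$ by any network, and output
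$$s+\varepsilon-\rho\bigl(2\varepsilon-\rho(e+\varepsilon)\bigr)$$
coordinatewise. This encodes $f$, and the term added to $s$ stays in $[-\varepsilon,\varepsilon]^m$ under $\mathbb M$. The relaxed output therefore lies in $\operatorname{conv}f(X)+[-2\varepsilon,2\varepsilon]^m$. Re-encoding can thus make the absolute error arbitrarily small, while for an obstructed map the relative error always remains unbounded.

**Importance of Cross-Layer Constraints.** Every CPWL map has a ReLU network with two hidden layers (Brunck et al., 2026, Theorem 1, applied to each coordinate). A relaxation that takes the convex hull across both ReLU layers is exact on that network. Together with Theorem 3, this determines how many ReLU layers an optimal relaxation must treat jointly for every CPWL map to have an exact encoding: one is not enough, and two are. This is a statement about expressivity and gives no efficient algorithm.

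**Scope and Open Problems.** Our argument needs both the input direction $w$ and the output functional $r_\kappa^\pm$ to vary continuously. It does not decide whether every map has an encoding with exact output hulls on axis-parallel boxes. Nor does it decide the corresponding question for a fixed finite list of functionals, such as the class margins of a classifier.

Identity (2) is specific to layers built from univariate activations. A verifier that takes the hull of a whole pooling layer as one primitive is outside our model. It is natural to ask whether each fixed collection of such primitives has an obstructed map of its own.

## 9 Conclusion

Joint relaxation of all neurons in a layer does not preserve the full expressivity of multi-output ReLU networks. A CPWL map has exact encodings for all its parallel copies if and only if it can be computed with one hidden layer. Otherwise, enough copies force every encoding to lose a linear identity on some segment. The same happens for a small max-pooling layer and for typical random deep networks. For these maps, no choice of equivalent network gives the optimal layerwise relaxation a finite approximation ratio.
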